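# The evolution of cooperation by blind exclusion under rare mutation

Claude

*Autonomous unpublished manuscript*

**Summary:** Excluding a freerider pays because the benefit is then divided among fewer people. Excluding a contributor pays for the same reason, yet models of social exclusion usually forbid it. We study one-shot, anonymous public good games in which anyone may be targeted and the exclusion rule is blind to contributions. We assume finely graded contributions, a small baseline resource, rare uniform mistakes, and a large well-mixed population in the limit of rare one-trait mutations. We characterise the rules under which costless exclusion maintains cooperation for an exponentially long time. We then prove that every such rule, if cheap enough to use, makes the maximal contribution the unique long-run outcome. These rules exist for every group size $n\ge3$ and multiplication factor $1<r<n$, but unrestricted independent exclusion is not among them. For a class of majority votes with $n\ge5$ and $r<n-1$, we find the exact voting cost at which the outcome jumps from full cooperation to none. The cause is that the gain from enforcing a norm grows with the benefit that the norm produces.

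## 1. Introduction

A sanction can explain cooperation only if sanctioning can arise, and only if it survives among second-order freeriders, who contribute but leave enforcement to others. Sasaki and Uchida [1] showed that social exclusion can meet both conditions. An excluder enlarges its own share, so a trickle of freeriders keeps enforcement under positive selection. Later comparisons in finite populations confirmed the strength of exclusion [2,3].

These models decide in advance that contributing is the behaviour to be protected. Two further difficulties appear when that assumption is dropped. First, sanctions may be aimed at contributors, which can cancel the benefit of costly punishment [4,5]. The danger is acute for exclusion, since the gain from removing a group member does not depend on what that member gave. Second, a sanction that can enforce a high contribution can usually enforce a low one too [6]. Something must choose among the norms, and this task is commonly assigned to selection between groups.

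Antisocial exclusion was raised as a question in [3] and has been studied with a short list of strategies [7]. Positive results for richer strategy sets have used additional information, such as reputation [8], observable punishing institutions [9], or observable types [10]. Coordinated punishment [11], expulsion by vote [12] and voting over allocations [13] are also known to support contributions.

The closest work on the choice among norms concerns investment followed by bargaining. Evolution can select efficient investment when only one party invests [14,15]. With two investors this fails in general [16], although efficiency can be recovered when the bargaining procedure depends on the investments [17].

We ask whether exclusion alone can select cooperation when neither the rule nor the list of strategies favours contributors. In the rare-mutation setting described below, we answer this for a general class of exclusion rules. The conventions that punish a lone deviant are protected by barriers proportional to the resource at stake, so more productive norms last exponentially longer. No relatedness, repetition, reputation, optional participation or group selection is involved.

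## 2. Game-theoretical model and analysis

Groups of $n\ge3$ players are drawn at random. Each player intends to contribute one of the *levels* $0,\delta,2\delta,\dots,c$, where $\delta=c/m$ and $m\ge2$. By mistake, and independently of the others, it gives each other level with probability $\varepsilon$. The actual contributions $x_1,\dots,x_n$ produce the *pot*

$$\Pi=B+r(x_1+\dots+x_n),\qquad 1<r<n,$$

where $B>0$ is a baseline resource. We write $\sigma=1-r/n$.

After seeing the contributions, each player names at most $\ell\ge1$ coplayers, at a cost $\gamma\ge0$ per name. An *exclusion rule* then decides, possibly at random, who is excluded. The remaining players share the pot equally. We require only the following.

- **(E1)** The rule depends only on who named whom, and treats the players symmetrically.
- **(E2)** Somebody always remains, and an unnamed player always remains.
- **(E3)** If all coplayers of a player name that player alone, and it names at most one of them, then it is excluded with positive probability.

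A *profile* is an unordered list of $n$ contributions. It is *uniform* if they are all equal. A *convention* for a profile specifies, for each level present, how many coplayers of each level a player at that level names. Choices among equal contributors are uniformly random. The convention in which nobody names anyone is *abstention*. A *strategy* consists of an intended level and one convention for each profile, and these are its *traits*. All such strategies are admitted.

In a population of size $N$, a player copies another whose expected payoff is higher by $\Delta$ with probability $1/(1+e^{-K\Delta})$, where $K>0$ is fixed. A mutation changes one trait and is uniform over all such changes. As mutations become rare, the process reduces to a Markov chain on the resident strategy [18]. Its transition probabilities are

$$P(s,t)=Q(s,t)\,\rho(s,t),\qquad s\ne t,$$

where $Q$ is the mutation matrix and $\rho$ is the fixation probability. Let $\nu$ be its stationary distribution and $\nu(x)$ the total weight of level $x$. Let $T(x)$ be the expected number of steps until the level changes, maximised over initial strategies with level $x$.

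All limits below keep the other parameters fixed and take

$$N\to\infty,\qquad \varepsilon\to0,\qquad \Lambda/\log N\to\infty,\qquad\text{where }\Lambda:=KN\varepsilon. \tag{2.1}$$

Thus mistakes are rare for an individual but plentiful in the population. Proofs not given in this section are in the electronic supplementary material (ESM).

**(a)** *Costly punishment and independent exclusion*

We begin with a control. Suppose that nobody is excluded and that each name imposes a fixed fine on its target. Then $\nu(0)\to1$ for every $\gamma>0$ (see ESM). Hence the limit (2.1) does not produce cooperation by itself.

Next consider the game of [1], with two levels, no baseline and perfect exclusion by a single player. Selection can favour excluders over second-order freeriders there only if $\gamma<rc/n$ [1, eq. (2.7)]. But a contributor who expels a fellow member of an all-contributor group gains

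$$rcn\left(\frac1{n-1}-\frac1n\right)-\gamma=\frac{rc}{n-1}-\gamma>0. \tag{2.2}$$

Whenever that model solves the second-order problem, therefore, every mixture of cooperators and excluders can be invaded once targets are unrestricted.

**(b)** *General exclusion rules*

Write $(x;y)$ for the profile with $n-1$ *regulars* at level $x$ and one *deviant* at level $y\ne x$. Its pot is

$$\Pi(x,y)=B+r\big((n-1)x+y\big).$$

Apart from the pot, the naming stage is the same game for all $x$ and $y$.

For two conventions $i$ and $j$ of this game, let $G_{ij}(u)$ be the sum over the $n$ players of the gain from following $j$ instead of $i$. Here each coplayer independently follows $j$ with probability $u$ and $i$ otherwise. The *barrier* from $i$ to $j$ is

$$w(i,j)=\max_{0\le\tau\le1}\left(-\int_0^\tau G_{ij}(u)\,du\right). \tag{2.3}$$

Call a convention *deterrent* if the deviant's expected fraction of the pot is at most

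$$\theta=\frac{r-1}{r(n-1)}<\frac1n .$$

At this fraction, withholding the whole contribution breaks even when $B=\gamma=0$. Let $Z$ be the set of deterrent conventions.

We call a rule **firm** if, for $\Pi=1$ and $\gamma=0$, some non-empty set $C\subseteq Z$ has $w(i,j)>0$ for all $i\in C$ and $j\notin C$. This is a finite test on a single naming game, and it concerns only the persistence of deterrence.

**Theorem 1.** *Fix $n$, $r$, $c$ and a rule satisfying (E1)–(E3). There are constants $h\ge0$ and $L\ge0$, with $h>0$ exactly when the rule is firm, such that the following holds. Choose $x_0>0$, then $B>0$, then $\delta$, then $\gamma\ge0$, each sufficiently small given the previous ones, and take the limit (2.1).*

*(i) For every level $x\ge x_0$,*
$$\big|\Lambda^{-1}\log T(x)-h\,\Pi(x,0)\big|\le L\gamma+o(1).$$

*(ii) If the rule is firm, then $1-\nu(c)$ tends to zero exponentially in $\Lambda$. Moreover, for every level $x\ge x_0$,*
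$$\big|\Lambda^{-1}\log\nu(x)+hr(n-1)(c-x)\big|\le2L\gamma+o(1). \tag{2.4}$$

*(iii) If the rule is not firm, then $\nu(0)\ge e^{-\Lambda(L\gamma+o(1))}\,\nu(c)$.*

For $\gamma=0$, three statements are therefore equivalent: the rule is firm; some level $x\ge x_0$ can last for a time exponential in $\Lambda$; and the population intends the maximum for all but an exponentially small fraction of the time.

Firm rules exist for all $n\ge3$ and $1<r<n$. Let $\ell=1$, and exclude a player exactly when all its coplayers name it. Take for $C$ the two conventions in which the regulars name the deviant. The deviant gets nothing whatever it does, and a regular who alone acts differently lowers its own share. Thus $G_{ij}(0)<0$ for $i\in C$ and $j\notin C$, and the rule is firm.

In contrast, let $\ell=n-1$ and let each name hit its target independently with a fixed positive probability, as in [1]. Those hit are excluded, unless all are hit, in which case nobody is. An additional name never lowers a player's own share. For $\gamma=0$, every convention therefore has barrier zero to the one in which all name all. That convention gives the deviant $1/n$, so the rule is not firm.

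**(c)** *Exclusion by majority*

We now remove the restriction to small costs for a natural class of rules. Let $n\ge5$ and $\ell=1$. Under a *majority rule*, a player named $k$ times is excluded with probability $\varphi(k)$, where $\varphi$ is non-decreasing and

$$\varphi(k)=0\ \text{ for }k\le n/2,\qquad \varphi(n-2)>0,\qquad \beta:=\varphi(n-1)\ge\frac{n-r}{r(n-1)}.$$

There are six conventions for $(x;y)$. The regulars abstain, name the deviant, or name another regular, and the deviant abstains or names a regular. The deterrent ones are the two in which the regulars name the deviant. We denote them by $J$ if the deviant abstains and by $J'$ otherwise.

Suppose that each player follows $j$ with probability $u$ and $i$ otherwise. Let $p_{ij}(u)$ be the probability that somebody is excluded, and $V_{ij}(u)$ the expected number of names. With $q=\lfloor n/2\rfloor$, define

$$\gamma^*=\frac{rc}{n}\,\min_{i\in Z,\ j\notin Z}\ \max_{0\le u\le1}\ \frac{\beta-p_{ij}(u)}{2n-2-V_{ij}(u)},\qquad \gamma_0=\frac{\beta rc}{(n-1)^{q+1}}\binom{n-2}{q}. \tag{2.5}$$

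These satisfy

$$\frac{\beta rc}{2n(n-1)}\le\gamma^*\le\frac{\beta rc}{n(n-1)},\qquad\text{and}\qquad\gamma_0<\gamma^*\ \text{ for }n\ge6. \tag{2.6}$$

**Theorem 2.** *Fix a majority rule and $\gamma>0$. Choose $B>0$ and then $\delta$ sufficiently small, and take the limit (2.1).*

*(i) If $\gamma<\gamma^*$, then with stationary probability tending to one the resident intends $c$, and the regulars name the deviant in every profile $(c;y)$. If also $\gamma>\gamma_0$, then with probability tending to one nobody is named when all give $c$. The mean payoff then tends to its maximum, $B/n+(r-1)c$.*

*(ii) If $\gamma>\gamma^*$ and $r<n-1$, then $\nu(0)\to1$.*

*(iii) If $\varphi(k)\le\beta k/(n-1)$ for all $k$, then (i) and (ii) hold for every fixed symmetric mutation matrix that is positive on one-trait changes.*

Part (iii) includes uniform mutation over all strategies. This matters because the structure of mutation can alter conclusions about cooperation [19].

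The threshold is comparable to the costs used in [1]. For $n=5$, $r=3$, $c=1$ and $\beta\ge1/2$, we have $\gamma^*\ge0.0375$, above the value $0.03$ used in its main examples.

## 3. Discussion

Sasaki and Uchida assumed an excluder who contributes, turns on freeriders and leaves fellow contributors alone. For $\gamma_0<\gamma<\gamma^*$, Theorem 2 derives this behaviour, in groups with at most one deviant, from a rule that cannot tell who contributed.

The logic has two parts. First, mistakes keep producing lone deviants, so the response to them is under selection. The stake is a share of the pot, and a norm that fills the pot is defended more strongly. Second, profiles with two or more deviants are too rare for selection to control, and their conventions drift. When a norm fails, drift may already have prepared a sequence of conventions that carries the population to another level. Such sequences cost nothing on the exponential scale, so lifetimes alone determine the outcome.

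The result gives a function to two features of formal expulsion: each member has one accusation, and an accusation needs support. Together they make it profitable to agree on a target, and a lone deviant is the only member on whom anonymous players can reliably agree. We have taken the rule as given and have not modelled its origin.

Several assumptions matter.

- **The baseline lets the first small contribution pay.** If $B=0$, $r<n-1$ and only one player can be excluded, a lone contributor cannot recover its outlay, as noted in [1].
- **The rare-mutation limit is taken first.** It discards mixed populations, which could be long-lived at higher mutation rates.
- **The estimates are asymptotic.** They neglect factors that may be very large when there are many levels, and they do not imply fast convergence.
- **Mistakes are uniform.** Strongly biased mistakes would reweight the barriers and could change their order.

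Finally, the barriers respond to the size of the pot, and with linear production the largest pot also gives the highest welfare. With diminishing returns the two differ. Whether blind exclusion then drives groups to contribute too much remains open.

## References

1. Sasaki T, Uchida S. 2013 The evolution of cooperation by social exclusion. *Proc. R. Soc. B* **280**, 20122498. arXiv:1211.2838.
2. Li K, Cong R, Wu T, Wang L. 2015 Social exclusion in finite populations. *Phys. Rev. E* **91**, 042810.
3. Liu L, Chen X, Szolnoki A. 2017 Competitions between prosocial exclusions and punishments in finite populations. *Sci. Rep.* **7**, 46634.
4. Rand DG, Nowak MA. 2011 The evolution of antisocial punishment in optional public goods games. *Nat. Commun.* **2**, 434.
5. Hauser OP, Nowak MA, Rand DG. 2014 Punishment does not promote cooperation under exploration dynamics when anti-social punishment is possible. *J. Theor. Biol.* **360**, 163–171.
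6. Boyd R, Richerson PJ. 1992 Punishment allows the evolution of cooperation (or anything else) in sizable groups. *Ethol. Sociobiol.* **13**, 171–195.
7. Liu L, Chen X. 2020 Evolutionary game dynamics in multiagent systems with prosocial and antisocial exclusion strategies. *Knowl.-Based Syst.* **188**, 104835.
8. Hilbe C, Traulsen A. 2012 Emergence of responsible sanctions without second order free riders, antisocial punishment or spite. *Sci. Rep.* **2**, 458.
9. García J, Traulsen A. 2019 Evolution of coordinated punishment to enforce cooperation from an unbiased strategy space. *J. R. Soc. Interface* **16**, 20190127.
10. Chassang S. 2026 Interactive alignment. arXiv:2607.25019.
11. Boyd R, Gintis H, Bowles S. 2010 Coordinated punishment of defectors sustains cooperation and can proliferate when rare. *Science* **328**, 617–620.
12. Cinyabuguma M, Page T, Putterman L. 2005 Cooperation under the threat of expulsion in a public goods experiment. *J. Public Econ.* **89**, 1421–1435.
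13. Salahshour M, Shabani F, Fischbacher U, Couzin ID. 2026 Participation costs narrow democratic cooperation. arXiv:2605.30566.
14. Ellingsen T, Robles J. 2002 Does evolution solve the hold-up problem? *Games Econ. Behav.* **39**, 28–53.
15. Tröger T. 2002 Why sunk costs matter for bargaining outcomes: an evolutionary approach. *J. Econ. Theory* **102**, 375–402.
16. Dawid H, MacLeod WB. 2008 Hold-up and the evolution of investment and bargaining norms. *Games Econ. Behav.* **62**, 26–52.
17. Bagnoli L, Negroni G. 2010 On the co-evolution of investment and bargaining norms. Working Paper DSE 710, University of Bologna.
18. Fudenberg D, Imhof LA. 2006 Imitation processes with small mutations. *J. Econ. Theory* **131**, 251–262.
19. García J, Traulsen A. 2012 The structure of mutations and the evolution of cooperation. *PLoS ONE* **7**, e35287.
20. Selten R. 1983 Evolutionary stability in extensive two-person games. *Math. Soc. Sci.* **5**, 269–363.
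21. Nöldeke G, Samuelson L. 1993 An evolutionary analysis of backward and forward induction. *Games Econ. Behav.* **5**, 425–454.
22. Ellison G. 2000 Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Rev. Econ. Stud.* **67**, 17–45.
23. Freidlin MI, Wentzell AD. 1998 *Random perturbations of dynamical systems*, 2nd edn. Springer.
24. Traulsen A, Nowak MA, Pacheco JM. 2006 Stochastic dynamics of invasion and fixation. *Phys. Rev. E* **74**, 011909.
25. Monderer D, Shapley LS. 1996 Potential games. *Games Econ. Behav.* **14**, 124–143.

## Electronic supplementary material (ESM)

### Materials and methods

We first estimate single transitions, then construct paths between levels, and then prove the theorems. We draw on three established ideas: mistakes expose unused responses to selection [20]; unreached responses drift [21]; and stationary weights can be bounded by comparing entry with escape [22].

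We use two facts about finite irreducible chains [23, ch. 6, §3].

- *Tree formula.* The stationary weight of a state is proportional to the sum, over spanning trees directed towards it, of the product of the transition probabilities on the edges.
- *Exit formula.* The expected time to leave a proper subset $Z$ from a given state is a ratio of two fixed polynomials in the off-diagonal transition probabilities. Both have non-negative coefficients and degree at most $|Z|$.

There are finitely many strategies, and all paths below have bounded length. Error terms are therefore uniform over the choices made.

**Fixation probabilities:** Let $d(u)$ be the payoff advantage of $t$ over $s$ when each coplayer independently uses $t$ with probability $u$ and $s$ otherwise. With $k$ mutants in the population, the advantage is $\Delta_k=d(k/N)+O(1/N)$. The fixation probability is given by [24]

$$\rho(s,t)^{-1}=\sum_{k=0}^{N-1}e^{-K(\Delta_1+\dots+\Delta_k)}.$$

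The polynomial $d$ has bounded degree and coefficients. Comparing the sum with its largest term gives

$$\rho(s,t)=\exp\left\{KN\min_{0\le\tau\le1}\int_0^\tau d(u)\,du+O(\log N)\right\}. \tag{S1}$$

The same formula gives

$$\frac{\rho(s,t)}{\rho(t,s)}=e^{K(\Delta_1+\dots+\Delta_{N-1})}=\exp\left\{KN\int_0^1d(u)\,du+O(1)\right\}. \tag{S2}$$

A step has *cost* $W$ if its probability is $e^{-\Lambda(W+o(1))}$, and it is *free* if $W=0$. It is *blocked* if its probability is eventually at most $e^{-aN}$ for some $a>0$. By (S1), a step is blocked if $d(0)<0$ at $\varepsilon=0$. Note that $\Lambda=o(N)$.

Call a profile *near* $x$ if at least $n-1$ of its entries equal $x$, and *remote* from $x$ otherwise. At level $x$, a remote profile has probability $O(\varepsilon^2)$, so changing its convention is free. Changing the convention for $(x;y)$ from $i$ to $j$ gives

$$d(u)=\varepsilon(1-m\varepsilon)^{n-1}G_{ij}(u).$$

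This step has cost $w(i,j)$. Under one-trait mutation its probability does not depend on the other conventions.

Now change only the level, from $x$ to $y$. Let the *$k$-profile* consist of $k$ entries $y$ and $n-k$ entries $x$, with pot $\Pi_k$. In it, let a $y$-player receive the expected fraction $1/n+e_k$ and give $b_k$ names. Let an $x$-player receive $1/n+f_k$ and give $a_k$ names. By (E1) and (E2),

$$ke_k+(n-k)f_k=0,\qquad f_0=e_n=0.$$

The advantage of the mutant is $d(u)=\sum_{k=0}^{n-1}\binom{n-1}{k}u^k(1-u)^{n-1-k}D_k+O(\varepsilon)$, where

$$D_k=e_{k+1}\Pi_{k+1}-f_k\Pi_k+\sigma(x-y)-\gamma(b_{k+1}-a_k). \tag{S3}$$

If $D_0<0$, the change is blocked. Call it *favoured* if $D_0\ge0$ and $D_k>0$ for all $k\ge1$. In that case $d(u)\ge au-O(\varepsilon)$ for some $a>0$. The minimum in (S1) is then $O(\varepsilon^2)$, so a favoured change is free.

If the convention for $(x;y)$ is deterrent, then $r\theta<1$ gives

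$$D_0\le\theta\,\Pi(x,y)-y-\frac Bn-(r-1)x+\gamma a_0\le-\left(\frac1n-\theta\right)B+\gamma a_0. \tag{S4}$$

**Paths between levels:** The next two lemmas show that a norm open to a lower contribution can be replaced by any other at no cost.

**Lemma 1.** *Let $y<x$ and $D_0\ge0$. Suppose that $\gamma<\sigma\delta/2$ or $e_1\ge0$. After the free steps that install abstention in all profiles with at least two entries $y$, the change from $x$ to $y$ is favoured.*

*Proof.* These profiles are remote from $x$, and $D_0$ does not depend on them. After the installation, $D_k=\sigma(x-y)>0$ for $k\ge2$, and

$$D_1\ge\sigma(x-y)+\frac{e_1\Pi_1}{n-1}.$$

This is positive if $e_1\ge0$. In any case, $D_0\ge0$ implies $e_1\Pi_1\ge-\sigma(x-y)-(n-1)\gamma$. Since $n\ge3$, we get $D_1\ge\sigma\delta/2-\gamma$. ∎

**Lemma 2.** *There is $\lambda>0$, depending only on $n$, $r$ and the rule, such that the following holds when $2\delta+(n-1)\gamma<\lambda B$. Suppose that some change of level is favoured at $s$. Choose any level $z$, and prescribe a deterrent convention for each profile $(z;\cdot)$. Then a free path, ending with a change of level, leads from $s$ to a strategy with level $z$, the prescribed conventions, and abstention when all give $z$.*

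*For a majority rule with $J$ prescribed throughout, $2\delta<\lambda B$ suffices for every $\gamma$.*

*Proof.* Define the *welcoming conventions* for a move from $x$ to $y$ as follows. For $1\le k\le n-1$, each player in the $k$-profile who has an $x$-coplayer names one at random, and a lone $x$-player abstains. In the $n$-profile all abstain.

By (E2), no $y$-player is excluded. By (E3), some $x$-player is excluded with positive probability when $1\le k\le n-1$. Hence $e_k>0>f_k$ for these $k$. Let $\lambda$ be the least of these numbers $e_k$ and $-f_k$ and of $(1/n-\theta)/(n-1)$. For $|x-y|\le2\delta$, equation (S3) gives

$$D_k\ge\lambda B-2\delta-(n-1)\gamma>0\qquad(0\le k\le n-1). \tag{S5}$$

This holds for any convention in the $0$-profile. It also holds if the convention in the $(n-1)$-profile is replaced by a deterrent one, since then $f_{n-1}\le\theta-1/n$ and $e_{n-1}\ge\lambda$.

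Arrange the levels in a cycle, with the even multiples of $\delta$ in increasing order followed by the odd multiples in decreasing order. The cycle has at least three members, and neighbours differ by at most $2\delta$. Let the favoured change at $s$ be from $z_{-1}$ to $z_0$. Follow the cycle from $z_0$, in a direction with $z_1\ne z_{-1}$, until $z_p=z$ for some $p\ge1$. Then $z_{i+1}\ne z_{i-1}$ throughout.

For $i=0,\dots,p$, make the following changes before moving from $z_{i-1}$ to $z_i$.

1. If $i\ge1$, install the welcoming conventions for this move in its $k$-profiles with $k\ge2$.
2. If $i<p$, install in $(z_i;z_{i+1})$ the welcoming convention for the next move.
3. If $i=p$, install the prescribed conventions.

Every profile altered has at least two entries $z_i$, so these steps are free. Step 2 does not affect the numbers $D_k$ of the current move, because $z_{i+1}\ne z_{i-1}$. The first move is therefore favoured by assumption, and the others by (S5).

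For a majority rule, modify the welcoming convention so that the lone $y$-player in the $1$-profile abstains. We still have $e_1>0$, since $\varphi(n-2)>0$, and we decrease $\lambda$ accordingly. Now $b_{k+1}\le a_k$ for every $k$, so the term in $\gamma$ can be dropped from (S5). The welcoming convention in the $(n-1)$-profile is $J$ itself. ∎

**Stationary flows:** For a proper set $A$ of strategies, let $T_A(t)$ be the expected time to leave $A$ from $t\in A$. Stationarity gives $\nu_A(I-P_{AA})=\nu_{A^c}P_{A^cA}$, and hence

$$\nu(A)=\sum_{s\notin A,\ t\in A}\nu(s)P(s,t)\,T_A(t). \tag{S6}$$

Also $\nu(t)\ge\nu(s)P(s,t)$ for every step. Thus, if a path of total cost at most $W$ starts at $s$ and its last step enters $A$ at $t$, then

$$1\ge\nu(A)\ge\nu(s)\,e^{-\Lambda(W+o(1))}\,T_A(t). \tag{S7}$$

**Costly punishment:** Let $A$ consist of the strategies with level $0$ and abstention in all profiles near $0$. Every step out of $A$ is blocked or costs at least $\gamma$, so $T_A\ge e^{\Lambda(\gamma-o(1))}$. At a level $x>0$, changing any convention to abstention has $d\ge0$ and is free. Once all conventions are abstention, the change to level $0$ has $d=\sigma x+O(\varepsilon)$ and is free too. By (S7), $\nu(x)\to0$.

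**Proof of Theorem 1:**

*Step 1: the constants.* Suppress changes of level. The convention for $(x;y)$ is then a Markov chain in its own right. Let $M(x,y)$ be its largest expected time to leave $Z$.

By the exit formula, $\Lambda^{-1}\log M(x,y)$ converges to a function $H(w)$ of the barriers. This function is a maximum of differences between two minima, each over sums of at most $|Z|$ barriers. It is therefore positively homogeneous of degree one, and $2|Z|$-Lipschitz in the maximum norm.

Let $w^0$ be the barriers for $\Pi=1$ and $\gamma=0$. By (2.3), $|w-\Pi w^0|\le n(n-1)\gamma$. With $h=H(w^0)\ge0$ and $L=2|Z|n(n-1)$, we obtain

$$\big|\Lambda^{-1}\log M(x,y)-h\,\Pi(x,y)\big|\le L\gamma+o(1). \tag{S8}$$

If $Z$ is empty, put $h=0$ and $M=1$.

Take $\gamma=0$ for a moment. If the rule is firm, every step out of $C$ has positive cost, so $h>0$. If it is not firm, the set of conventions reachable from any $i\in Z$ through zero barriers cannot lie within $Z$. A path of at most $|Z|$ steps with $w^0=0$ then leaves $Z$ from each $i$, and $h=0$.

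*Step 2: the parameters.* Choose $\kappa>0$ so that each convention outside $Z$ gives the deviant at least $\theta+\kappa$. We require $x_0<c$ and

$$\frac Bn+(n-1)\gamma<\kappa r(n-1)x_0,\qquad 2\delta+(n-1)\gamma<\lambda B,\qquad \gamma<\frac{\sigma\delta}2. \tag{S9}$$

For a firm rule we also require

$$2L\gamma<hr(n-1)\delta,\qquad W_0:=n\big[B+r(nx_0+\delta)+(n-1)\gamma\big]<hr(n-1)c-L\gamma. \tag{S10}$$

These conditions hold when the parameters are chosen small in the stated order.

*Step 3: a lower bound on lifetimes.* The bound is trivial if $Z$ is empty. Otherwise, call a strategy at level $x$ *durable* if each $(x;y)$ has a deterrent convention attaining $M(x,y)$. Start at such a strategy, suppress changes of level, and let $\tau_y$ be the time at which the convention for $(x;y)$ leaves $Z$. The Markov property gives

$$M(x,y)\le k+\Pr(\tau_y>k)\,M(x,y),$$

so $\Pr(\tau_y\le k)\le k/M(x,y)$.

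Let $M=\min_yM(x,y)$ and $k=\lfloor M/(4m)\rfloor$. With probability at least $3/4$, all $m$ conventions stay in $Z$ for $k$ steps. While they do, every change of level in the original chain is blocked, by (S4) and (S9). Since $k=e^{O(\Lambda)}$, the chance of a blocked step in this time tends to zero. The expected lifetime of the level from a durable strategy is thus eventually at least

$$\frac{k+1}2\ge\frac M{8m}\ge\exp\{\Lambda(h\,\Pi(x,0)-L\gamma-o(1))\}. \tag{S11}$$

*Step 4: an upper bound on lifetimes.* Let $x\ge x_0$. If the convention for $(x;0)$ is outside $Z$, the change to level $0$ has

$$D_0\ge\kappa r(n-1)x-B/n-(n-1)\gamma>0.$$

Lemma 1 then gives a free path to level $0$.

From any strategy at level $x$, either the level changes or this situation arises within expected time $M(x,0)$. The free path is then followed with probability $e^{-o(\Lambda)}$. Repeating after each failure gives $T(x)\le M(x,0)e^{o(\Lambda)}$. Together with (S8) and (S11), this proves (i).

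If the rule is not firm, the path of Step 1 takes the convention for $(c;0)$ out of $Z$ at cost at most $L\gamma$. Every strategy at level $c$ therefore has a path to level $0$ of at most that cost. This proves (iii).

For $x<x_0$, install the welcoming conventions for a move to $x+\delta$. Only the step in $(x;x+\delta)$ can have positive cost, and (2.3) bounds that cost by $W_0$. The move itself is favoured by (S5). Hence

$$T(x)\le e^{\Lambda(W_0+o(1))}\qquad(x<x_0). \tag{S12}$$

*Step 5: stationary weights.* Let the rule be firm. Let $F$ be the sum of $\nu(s)P(s,t)$ over all steps that change the level. By (S6),

$$\nu(x)\le F\,T(x). \tag{S13}$$

Summing over $x$ shows that $F\ge e^{-O(\Lambda)}$.

The mean change of level in a stationary step is zero, and each change has size between $\delta$ and $m\delta$. Downward steps therefore carry a flow of at least $F/(m+1)$. Some downward step, from a strategy $s$, carries at least a fixed fraction of $F$. For large $N$ this step cannot be blocked, so it has $D_0\ge0$.

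By Lemmas 1 and 2, for every level $x$ there is a free path from $s$ that enters level $x$ at a durable strategy. Since $\nu(s)$ is at least a fixed fraction of $F$, (S7) and (S11) give

$$\nu(x)\ge F\exp\{\Lambda(h\,\Pi(x,0)-L\gamma-o(1))\}. \tag{S14}$$

For $x\ge x_0$, combining (S13), (S14) and part (i) yields

$$\left|\Lambda^{-1}\log\frac{\nu(x)}{\nu(c)}+hr(n-1)(c-x)\right|\le2L\gamma+o(1).$$

By (S10), the ratio is exponentially small for $x_0\le x<c$. By (S10) and (S12)–(S14), it is also exponentially small for $x<x_0$. This proves (ii). ∎

**A potential for majority rules:** At most one player can be named by a majority. Given a pattern of names, let $p$ be the probability that somebody is excluded and $V$ the number of names. A player named $k$ times receives the expected fraction

$$\frac{1-p}{n}+\frac{p-\varphi(k)}{n-1}=\frac1n+\frac{p}{n(n-1)}-\frac{\varphi(k)}{n-1}.$$

The last term does not depend on the player's own choice. A unilateral change therefore alters the player's payoff by exactly the change in

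$$\Phi=g\,p-\gamma V,\qquad g=\frac{\Pi}{n(n-1)}.$$

That is, $\Phi$ is an exact potential [25].

Let $s$ and $s'$ have the same level $x$, and let each player follow $s'$ with probability $u$ and $s$ otherwise. Write $\Phi_y(s,s';u)$ for the expectation of $\Phi$ in $(x;y)$. Write $\Psi(s,s';u)$ for the expectation of $\Phi/n$ over all profiles. At $u=0$ we abbreviate these to $\Phi_y(s)$ and $\Psi(s)$. Differentiating player by player gives $d(u)=\partial_u\Psi(s,s';u)$.

**Lemma 3.** *Let $Q$ be symmetric and positive on one-trait changes, and let $\gamma>0$. Let $S$ be the set of strategies with level $x$ and abstention when all give $x$. Let $t\in A\subseteq S$, and suppose that all changes of level from $A$ are blocked. Suppose that for all $s\in A$ and $s'\in S\setminus A$ with $Q(s,s')>0$ there is $u$ with*

$$\sum_{y\ne x}\big[\Phi_y(t)-\Phi_y(s,s';u)\big]\ge W.$$

*Then $T_A(t)\ge e^{\Lambda(W-o(1))}$.*

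*Proof.* Let $\pi$ be the stationary distribution at level $x$ with changes of level suppressed. Reversing the path from $t$ to $s$ is a bijection from trees directed towards $s$ to trees directed towards $t$. By the tree formula and (S2),

$$\pi(s)/\pi(t)\le\exp\{KN(\Psi(s)-\Psi(t))+O(1)\}.$$

For $s\in A$ the right side is $e^{O(\Lambda)}$.

By stationarity, the suppressed chain started at $t$ is at $s$ at any given time with probability at most $\pi(s)/\pi(t)$. The probability that the original chain first leaves $A$ at any given step is therefore at most

$$\eta=\sum_{s\in A,\ s'\notin A}\frac{\pi(s)}{\pi(t)}P(s,s').$$

A lone name has no effect and costs $\gamma$. Steps that keep the level but leave $S$ are thus blocked, as are changes of level. Their terms in $\eta$ are exponentially small in $N$. By (S1), each remaining term is at most

$$\exp\Big\{-KN\Big[\Psi(t)-\min_u\Psi(s,s';u)\Big]+o(\Lambda)\Big\}.$$

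The uniform profile at $x$ contributes nothing to the bracket, each $(x;y)$ has weight $\varepsilon(1+o(1))$, and remote profiles contribute $O(\varepsilon^2)$. Hence $\eta\le e^{-\Lambda(W-o(1))}$. Finally, $T_A(t)\ge\sum_{k\ge0}(1-k\eta)_+\ge1/(2\eta)$. ∎

**Proof of Theorem 2:** All paths below use one-trait steps, so their costs are the same for the mutation matrices of part (iii). We treat that part together with the others.

*Step 1: the depth of deterrence.* Since $\Phi(J)=g\beta-(n-1)\gamma$, the least drop in potential from $J$ on the way out of $Z$ is

$$R(\Pi)=\min_{i\in Z,\ j\notin Z}\ \max_u\ \big[g(\beta-p_{ij}(u))+\gamma(V_{ij}(u)-n+1)\big].$$

This function is continuous and non-negative. Since $p\le\beta$, it is non-decreasing. Since $V\le n$,

$$R(\alpha\Pi)-\gamma\ge\alpha\big(R(\Pi)-\gamma\big)\qquad(\alpha\ge1),$$

so it is strictly increasing wherever it exceeds $\gamma$. By (2.5), $R(r(n-1)c)-(n-1)\gamma$ has the sign of $\gamma^*-\gamma$. Put $R_c=R(\Pi(c,0))$.

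*Step 2: leaving a level.* We claim that from any strategy at level $x$, and for any $y<x$, a path of cost at most $R(\Pi(x,y))$ makes the change to $y$ favoured. The path is free if the convention for $(x;y)$ is already outside $Z$.

A barrier equals the initial potential minus its minimum over $u$. Thus $J'\to J$ is free and $J\to J'$ costs $\gamma$. Using the minimising pair in $R$, the convention can leave $Z$ at total cost at most $R(\Pi(x,y))$.

Outside $Z$ the deviant is unnamed, so $e_1\ge0$. If the deviant abstains, then $D_0\ge\sigma(x-y)>0$. If it names someone, either this pays at least as well as abstaining, so again $D_0>0$, or its switch to abstaining is free. Lemma 1 now proves the claim.

*Step 3: the case $\gamma<\gamma^*$.* Here $R_c\ge R(r(n-1)c)>(n-1)\gamma$. Let $A$ consist of the strategies with level $c$, abstention when all give $c$, and deterrent conventions in all $(c;y)$. Call $t\in A$ a *target* if all these conventions are $J$.

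Every change of level from $A$ is blocked by (S4) with $a_0=0$. This holds whatever the mutant's other traits, because the resident regulars name it.

Let $t$ be a target, and let $s,s'$ be as in Lemma 3. Some $(c;y)$ has a convention outside $Z$ under $s'$. For a suitable $u$, its term in the sum is at least $R(\Pi(c,y))\ge R_c$.

The other terms are non-negative. Under one-trait mutation, this is because their conventions remain $J$ or $J'$. Under the hypothesis of (iii), we have $g\beta\ge(n-1)\gamma$ by (2.6), so every pattern of names satisfies

$$\Phi\le\left(\frac{g\beta}{n-1}-\gamma\right)\min(V,n-1)\le\Phi(J).$$

Thus $T_A(t)\ge e^{\Lambda(R_c-o(1))}$. By (S7), $\nu(s)\to0$ whenever a path of cost below $R_c$ from $s$ enters $A$ at a target. We construct such paths in four cases.

- *The level is $x$, with $0<x<c$.* Apply Step 2 with $y=0$, and then Lemma 2. The cost is at most $R(\Pi(x,0))$, which is below $R_c$ by Step 1.
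- *The level is $0$.* Install the welcoming conventions for a move to $\delta$, and apply Lemma 2. The only step that can have positive cost is in $(0;\delta)$. Along it, $p$ falls by at most $\beta$ and $V$ rises by at most $n-1$. Its cost is therefore at most $(n-1)\gamma+\beta(B+r\delta)/(n(n-1))$, which is below $R_c$ for small $B$ and $\delta$.
- *The level is $c$ and some $(c;y)$ is not deterrent.* Step 2 and Lemma 2 give a free path.
- *The level is $c$, every $(c;y)$ is deterrent, players name one another when all give $c$, and $\gamma>\gamma_0$.* First change each $J'$ to $J$. In the uniform profile, a name has an effect only if at least $q$ of the other $n-2$ possible voters name the same player. Its benefit is thus at most
$$\beta\,\frac{B+rnc}{n(n-1)}\binom{n-2}{q}(n-1)^{-q},$$
which tends to $\gamma_0$ as $B\to0$. For small $B$ the change to abstention is free, and it enters $A$ at a target.

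The first three cases prove the first assertion of (i), and the fourth proves the second. The limit of the mean payoff follows because $\varepsilon\to0$.

*Step 4: the case $\gamma>\gamma^*$ and $r<n-1$.* Put $y_0=B/(n(n-1-r))$. Let $A$ consist of the strategies with level $0$ and abstention when all give $0$, in which the regulars do not name one another in any $(0;y)$ with $y\le y_0$. Call $t\in A$ a target if it has abstention in all profiles near $0$.

Changes of level from $A$ are blocked, whatever the mutant's other traits. If $y\le y_0$, a lone mutant at level $y$ gets at most $1/n$ of the pot and loses at least $\sigma y$. If $y>y_0$, its advantage is at most

$$\frac{B+ry}{n-1}-y-\frac Bn<0.$$

Take $B\le rc/2$. By (2.6), $g\beta\le3\gamma$ in every profile $(0;y)$. An exclusion needs at least three names, so $\Phi\le0$ for every pattern of names in these profiles. A target has $\Phi_y=0$ for all $y$.

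A step out of $A$ of the kind considered in Lemma 3 makes $n-1$ regulars give names in some $(0;y)$ with $y\le y_0$. Taking $u=1$, the lemma applies with

$$W=(n-1)\gamma-\frac{\beta(B+ry_0)}{n(n-1)}.$$

For small $B$, Step 1 gives $W>R_c$. From every level $x>0$, Step 2 with $y=0$ gives a path of cost at most $R_c$. This path enters $A$ at a target, because Lemma 1 installs abstention in all profiles near $0$. By (S7), $\nu(x)\to0$. ∎

**Bounds on the thresholds:** It remains to verify (2.6).

For the upper bound, take $i=J$ and let $j$ be abstention. Then $V_{ij}\le n-1$, so the ratio in (2.5) is at most $\beta/(n-1)$.

For the lower bound, take $u=1$. If the regulars abstain under $j$, then $p=0$ and the ratio is at least $\beta/(2n-2)$. If they name one another, the denominator is at most $n-1$. It then suffices to show that a majority forms with probability at most $1/2$, and we may assume that the deviant also gives a name.

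For $n=5$, this probability is $4(1/27+1/18)=10/27$. For $n\ge6$, the number of names received by a regular is a sum of independent indicators with mean $n/(n-1)$. The probability is therefore at most

$$\frac{n-1}{(q+1)!}\left(\frac n{n-1}\right)^{q+1}.$$

This is below $0.47$ for $n=6,7$, and at most $2qe/(q+1)!<0.2$ for $n\ge8$.

Finally, $\gamma_0<\gamma^*$ follows from $\binom{n-2}{q}(n-1)^{-q}<1/(2n)$. The left side is $4/125$ for $n=6$ and $10/216$ for $n=7$. For $n\ge8$ it is at most $1/q!$, and $q!>4q+2\ge2n$. ∎
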